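\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{The Limits of Window Expansion for Multivehicle Routing\\ with Unit-Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expanding time windows is one way to make a routing problem tractable. We determine how much expansion can buy when $n$ requests with unit-time windows lie on a line and the number $k$ of vehicles is part of the input. Fix $0<\beta<1/2$ and $\epsilon>0$, and suppose that $k$ vehicles can service every request on time. It is NP-hard to find routes that miss at most an $n^{-\beta-\epsilon}$ fraction of the requests, even if every window is extended by $n^{\beta}$ at both ends and both the fleet and its speed grow by a factor of $1+n^{-\beta-\epsilon}$. For lost profit and for speed, this exponent is the best possible on a line: with the same expansion, a polynomial-time algorithm loses only an $O(n^{-\beta})$ fraction of the optimal profit, or loses nothing at speed $1+O(n^{-\beta})$. It follows from the lower bound that the maximum flow time of a fleet on a line is NP-hard to approximate within $n^{1/2-\epsilon}$.
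\end{abstract}

\section{Introduction}

In \cite{FW}, Frederickson and Wittman study two problems in which a fleet services requests with unit-time windows. One is to service as many requests as possible with $k$ vehicles, for which they give a constant-factor approximation. The other is to service all requests with few vehicles, for which they find six runs on a tree whenever one run exists. The second algorithm rests on \emph{expansion}. It doubles every window, finds two runs that service the doubled windows, and replaces each run by three time-shifted copies. Its ratio is thus the product of a loss in solving the expanded instance and a loss in undoing the expansion.

A natural plan for improving these results, and for carrying expansion over to larger fleets, is to expand further until the first loss disappears. If $k$ vehicles can meet the true windows, one would hope to find $k$ runs that meet windows ten or a hundred times as long. In this paper we show that this is impossible unless $P=NP$, even on a line and even when windows grow by a factor close to $\sqrt n$. We also find the rate at which the unavoidable loss falls as the expansion grows.

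The earlier lower bounds known to us need a richer metric, unequal windows, or service times. In \cite{FW2}, the single-vehicle problem with unit-time windows is shown to be NP-hard on a tree, and the case of a line is left open. In \cite{Tsitsiklis}, it is shown to be NP-hard on a line with windows of arbitrary lengths. For arbitrary windows on an ultrametric, \cite{ZhaoXiao} rules out a constant-factor approximation of profit. The multivehicle problem on a path in \cite{Karuno} is NP-hard, but its requests have handling times.

Relaxing the time constraints has also been considered. Extra speed is traded for profit in \cite{FW3}, and expanded windows are used for one vehicle on a line in \cite{Gao}. The work closest to ours is \cite{Guo}, on the maximum flow time of deliveries that must be fetched from a depot. That problem is hard to approximate within a factor linear in the size of a general metric, but has a constant-factor approximation on trees for any number of uncapacitated vehicles. As in \cite{Guo}, we repeat a hard instance so that small delays accumulate. The difficulty on a line is that tours are trivial, so the hardness must come from the choice of which vehicle takes which request. Offering such a choice leaves some vehicle idle, and an idle vehicle makes up its delay. We arrange for one idle vehicle to fix the directions of many others, so that delay is created faster than it can be made up.

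In Section~\ref{section:runs}, we define the problem. In Section~\ref{section:algorithm}, we give an algorithm for a line. When windows are extended by $C\ge 12$ at both ends, it collects a $1-O(1/C)$ fraction of the optimal profit, or all of it at speed $1+O(1/C)$.

In Section~\ref{section:signs}, we prove the hardness of an auxiliary problem about signs on a grid. In Section~\ref{section:lower}, we use it to prove our main result, Theorem~\ref{theorem:main}. For $C=n^\beta$ with $0<\beta<1/2$, neither occurrence of $1/C$ above can be replaced by $1/C^{1+\epsilon}$ unless $P=NP$, even with a slightly larger fleet. In particular, maximizing profit and minimizing the number of vehicles are both strongly NP-hard on a line with unit-time windows. We know of no earlier proof even of this fact.

The lower bounds apply to trees and general graphs, since these include lines. They require $k$ to be part of the input, and so they do not bound the ratios attainable for a fixed number of vehicles or when one vehicle suffices.

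\section{Service Runs and Expansion}
\label{section:runs}

An instance consists of an integer $k$ and $n$ \emph{service requests}. Request $a$ has a location $x_a$ on the real line and a window $[r_a,r_a+1]$. Several requests may share a location. A \emph{run at speed $v$} is a function $f$ from times to locations with $|f(t)-f(t')|\le v|t-t'|$. It \emph{services} $a$ if $f(t)=x_a$ for some $t$ in the window of $a$. As in \cite{FW}, service takes no time and runs are unrooted. Let $OPT_k$ be the largest number of requests that $k$ runs at speed 1 can service.

The \emph{$C$-expanded window} of $a$ is $[r_a-C,\,r_a+1+C]$. It contains every interval of length $C+1$ that contains the original window, so our lower bounds do not depend on how an algorithm positions its longer windows. The doubled windows of \cite{FW} lie inside the 1-expanded windows. The benchmark $OPT_k$ always refers to the original windows.

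\section{Multivehicle Routing on a Line with Expanded Windows}
\label{section:algorithm}

Our algorithm, called SWEEP, takes an integer parameter $m\ge2$. Write $a\prec b$ if
$$x_b-x_a>|r_b-r_a|+1.$$
This relation is a strict partial order, suggested by the space-time view of the line used in \cite{BarYehuda}. The requests serviced by a run at speed 1 form an antichain. A largest union of $k$ antichains in a partial order can be found in polynomial time \cite{Frank,Gavril}. SWEEP begins by finding $k$ disjoint antichains of largest total size, which is at least $OPT_k$, and gives one to each vehicle.

Sort the requests of one antichain by release time. If $a$ comes no later than $b$, define the \emph{slack} $s(a,b)=r_b-r_a-|x_b-x_a|$. For requests $a,b,c$ in this order,
$$s(a,b)\ge-1 \qquad\text{and}\qquad s(a,c)\ge s(a,b)+s(b,c).$$
Call the first request a \emph{leader}. After a leader $a$, the next leader is the first later request $b$ with $s(a,b)\ge3m$. A \emph{block} consists of a leader and the requests between it and the next leader.

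The vehicle moves from one chosen request to a later one at speed 1, and waits for the release time if it is early. Its \emph{lag} at a request is its departure time minus the release time. A move from $y$ to $z$ changes a lag of $d$ to $\max\{0,d-s(y,z)\}\le d+1$. To \emph{sweep} a block, the vehicle moves from the leader to a leftmost and a rightmost request of the block, taken in sorted order, and then to the next leader if there is one. To \emph{skip} a block, it moves directly to the next leader.

SWEEP has two variants. The first uses the shifting idea of \cite{Baker}. It numbers the blocks, skips those in the residue class modulo $m$ that holds the fewest requests, and sweeps the rest. The second sweeps every block, and uniformly speeds up any sweep that would end with positive lag so that it ends with lag 0. Both start with lag 0.

\begin{theorem}
\label{theorem:upper}
For requests on a line and any integers $k\ge1$ and $m\ge2$, algorithm SWEEP finds in polynomial time
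\begin{enumerate}
\item[(a)] $k$ runs at speed $1$ that service at least $(1-1/m)\,OPT_k$ requests, and
\item[(b)] $k$ runs at speed $1+1/m$ that service at least $OPT_k$ requests,
\end{enumerate}
in both cases within the $6m$-expanded windows.
\end{theorem}

\begin{proof}
Consider a block with leader $a$. Any requests $y,z$ of the block, in this order, satisfy
$$-1\le s(y,z)\le s(a,z)-s(a,y)\le 3m+1.$$
Let $p$ and $q$ be the two extreme requests, in sorted order, and suppose that a sweep starts with lag $d$. The lag at $p$ is between $0$ and $d+1$, and the lag at the next leader is at most $d+3$.

On its way from $p$ to $q$, the vehicle passes each request $z$ of the block at some time $\tau_z$. The difference $\tau_z-r_z$ is the lag at $p$ plus $r_p+|x_z-x_p|-r_z$. The latter quantity equals $s(z,q)-s(p,q)\ge0$ if $z$ comes before $p$, and equals $-s(p,z)$ otherwise. Thus
\begin{equation}
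\label{eq:sweep}
-3m-1\le\tau_z-r_z\le 3m+d+3.
\end{equation}

In the first variant, at most $m-1$ sweeps occur in a row, and a skip turns any lag of at most $3m$ into 0. Hence $d\le3(m-1)$ at every leader, and (\ref{eq:sweep}) gives $|\tau_z-r_z|\le6m$. At most a $1/m$ fraction of each antichain is skipped.

In the second variant, $d=0$. Consecutive leaders are released at least $3m$ apart, so removing a lag of at most 3 takes speed at most $1+1/m$. It makes each service earlier by at most 3, and so $|\tau_z-r_z|\le3m+4\le6m$.
\end{proof}

Taking $m=n+1$ in part (a) shows that an expansion of $O(n)$ removes the loss entirely.

\section{A Sign Problem on a Grid}
\label{section:signs}

A \emph{board} has columns $0,\ldots,Q-1$ and rows $0,\ldots,L-1$, where $Q\ge2$, $L$ is even, and both are given in unary. Its \emph{variables} are the pairs $(c,t)$ of a column and a row with $t\equiv c\pmod 2$. It has three kinds of features.
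\begin{itemize}
\item Each variable has a \emph{weight} $h(c,t)\in\{-1,0,1\}$.
\item Some pairs of variables $\{(c,t),(c,t+2)\}$ are \emph{alternating pairs}.
\item Some pairs of variables form \emph{links} $(c,t)\to(c+1,t')$, where $|t-t'|=1$. If two links join the same two columns, each row of one differs from each row of the other by at least 2.
\end{itemize}
All nonzero weights, alternating pairs, and links lie in rows $2,\ldots,L-3$.

A \emph{signing} $\sigma$ gives each variable a value $\pm1$. It is \emph{legal} if $\sigma(c,t)\ge\sigma(c+1,t')$ for every link. It \emph{violates} an alternating pair if it gives both variables the same value. The \emph{cost} of column $c$ is
$$E_c(\sigma)=\sum_t h(c,t)\,\sigma(c,t)+2\cdot(\text{number of violated pairs in column } c).$$
Call a board \emph{balanced} if some legal signing violates no pair and has $E_c=0$ for every $c$. Call it \emph{costly} if every legal signing has $\sum_cE_c\ge2$.

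A board is a kind of planar spin system in a magnetic field, and the next lemma is a variation on Barahona's hardness proof for such systems \cite{Barahona}. We need the additional property that the cost can vanish in each column separately.

\begin{lemma}
\label{lemma:board}
It is NP-hard to distinguish balanced boards from costly boards.
\end{lemma}

\begin{proof}
It is NP-hard to decide whether a planar graph on $N$ vertices has a vertex cover of size at most $K$ \cite{GJS}. We may assume that no vertex is isolated and that $N=2K$. Indeed, adding a disjoint three-vertex path and raising $K$ by 1 increases $N-2K$ by 1, while adding a disjoint triangle and raising $K$ by 2 decreases it by 1.

A planar graph can be drawn in polynomial time with its vertices as disjoint vertical segments, and with each edge as a horizontal segment that joins the segments of its ends and meets no other vertex segment \cite{RT,TT}. After lengthening the vertex segments slightly and perturbing the drawing, no two vertices share an abscissa and no two edges share an ordinate. Number the vertices $1,\ldots,N$ from left to right, and order the edges from bottom to top. Then:
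\begin{quote}
$(*)$\quad If $uv$ is an edge and $u<w<v$, the edges at $w$ all precede $uv$ or all follow it.
\end{quote}

The board has columns $0,\ldots,N$. Its rows are divided into \emph{bands} of $N+10$ rows. There is one band for each edge, in order, followed by one band for each vertex. For a variable $(c,t)$, let $\pi(c,t)=1$ if $t\equiv c\pmod4$, and let $\pi(c,t)=-1$ otherwise.

In the band of an edge $uv$ with $u<v$, take the row $t\equiv u\pmod 4$ that lies between 3 and 6 rows after the first row of the band. Create the path of links
$$(u,t)\to(u+1,t-1)\to(u+2,t)\to\cdots\to(v,\,t+v-u-2),$$
in which the first link lowers the row and all others raise it. Note that $\pi=1$ at the start of this path and $\pi=-1$ at its end.

The \emph{bar} of a vertex $u$ consists of the variables of column $u$ from the first to the last endpoint of an edge path in that column. Make every two consecutive variables of the bar an alternating pair. Choose one variable of the bar, and let its weight be its value of $\pi$. By $(*)$, no interior variable of an edge path belongs to a bar.

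In the band of a vertex $u$, let $t$ be the third row, which is even. Create the path of links $(0,t)\to(1,t+1)\to\cdots\to(u,t+u)$, with weight $1$ at its start and weight $-1$ at its end. All other weights are 0. Every path avoids the first two and the last two rows of its band, so we have a valid board.

Suppose that there is a vertex cover of size at most $N/2$, and enlarge it to size exactly $N/2$. Let $\xi_u=1$ on the cover and $\xi_u=-1$ elsewhere. Set $\sigma=\pi\xi_u$ on the bar of $u$. Set $\sigma=\xi_u$ on the path in the band of $u$ and on the interior of each edge path that starts in column $u$. Sign the remaining variables arbitrarily. The path of an edge $uv$ ends with the value $-\xi_v\le\xi_u$, so $\sigma$ is legal. No pair is violated, $E_u=\xi_u-\xi_u=0$ for $u\ge1$, and $E_0=\sum_u\xi_u=0$. The board is balanced.

Suppose instead that every vertex cover has size at least $N/2+1$, and let $\sigma$ be legal. The two weights in the band of a vertex together contribute at least 0 to $\sum_cE_c$. A bar with a violated pair contributes at least 1. On any other bar, $\sigma=\pi\xi_u$ for some sign $\xi_u$, and the contribution is $\xi_u$. Let $U$ be the set of vertices whose bars contribute at least 1. If an edge had no end in $U$, its path would start with $-1$ and end with $1$, which is illegal. Thus $U$ is a vertex cover, and $\sum_cE_c\ge|U|-(N-|U|)\ge2$. The board is costly.
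\end{proof}

\section{Hardness of Routing with Expanded Windows}
\label{section:lower}

The construction places the homes of $M$ vehicles at equal spacing and puts a request midway between each two neighboring homes. Each vehicle has time for only one of these $M-1$ requests. One vehicle is therefore idle, those to its left go right, and those to its right go left. These directions will be the signs of a variable. Moving the requests slightly makes one direction longer than the other, which represents a weight. Extra requests just to either side of a home penalize going the same way twice in succession, which represents an alternating pair.

Given a board and an integer $C\ge1$, set
$$Z=QL,\qquad B=60ZC,\qquad M=10BZ,\qquad k_0=Q(M+1)-1,\qquad \eta_0={1\over200Z^2M}.$$
We use integer data and windows of length $2Z$. Dividing all times and distances by $2Z$ gives unit-time windows, and expansion is measured in those units.

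Requests are grouped into \emph{sites}. A site has an integer \emph{position} $p$ and a \emph{row} $t$. Its requests lie within distance 2 of $pB$ and have the window $[tB-Z,\,tB+Z]$.

There are $k_0$ \emph{lanes}, and lane $i$ has its \emph{home} at position $2i$, that is, at location $2iB$. Column $c$ owns the lanes $c(M+1)+j$ for $1\le j\le M$, and we call $j$ the \emph{index} of such a lane. The single lane between two consecutive columns is their \emph{connector}. One \emph{round} occupies rows $0,\ldots,L-1$ and contains the following sites.

\begin{itemize}
\item \emph{Posts.} Each lane of column $c$ has a post at its home in every row $t\not\equiv c\pmod2$. Each connector has a post at its home in every row not used by a link between its two columns. A post of lane $i$ has a \emph{main request} at $2iB$. If $\{(c,t-1),(c,t+1)\}$ is an alternating pair, each post of column $c$ in row $t$ also has two \emph{side requests}, at distance 2 on either side of its main request.

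\item \emph{Errands.} Each variable $(c,t)$ has $M-1$ \emph{inner errands} in row $t$, at the odd positions between consecutive lanes of column $c$. A link $(c,t)\to(c+1,t')$ gives $(c,t)$ one more errand, in row $t$ at the odd position just left of the connector. It also gives $(c+1,t')$ one more errand, in row $t'$ at the odd position just right of the connector. An errand of a variable $(c,t)$ at position $p$ is a single request at $pB+h(c,t)$.
\end{itemize}

The instance $I$ consists of $M$ rounds, each shifted $L$ rows later than the one before. A row has at most $4k_0$ requests and $k_0\le2QM$, so $I$ has $n_0\le8ZM^2$ requests.

\begin{lemma}
\label{lemma:yes}
If the board is balanced, then $k_0$ runs at speed $1$ service all requests of $I$ in their original windows.
\end{lemma}

\begin{proof}
Let $\sigma$ show that the board is balanced. We use one vehicle per lane. The vehicle of a lane $i$ in column $c$ leaves home at time $(t_0-1)B$, where $t_0\in\{0,1\}$ is the row of the first variable of the column. For each variable $(c,t)$ in turn, in every round, it travels to $2iB+\sigma(c,t)B+h(c,t)$ and back without waiting. This trip takes time $2B+2h(c,t)\sigma(c,t)$.

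The terms $2h\sigma$ sum to $2E_c=0$ over a round, and there are $L/2$ of them. The vehicle therefore reaches its home or turning point for any row $t$ within time $L$ of $tB$. All vehicles of the column go the same way, so they service all its inner errands and main requests. No pair is violated, so a vehicle passes straight through any post with side requests. It services these as well, because $L+2\le Z$.

Consider a link $(c,t)\to(c+1,t')$. If $\sigma(c,t)=1$, the last vehicle of column $c$ services the left errand of the link. If $\sigma(c+1,t')=-1$, the first vehicle of column $c+1$ services the right errand. Since $\sigma$ is legal, at most one errand remains for the vehicle of the connector, which otherwise stays at home. If the link uses rows $t_1$ and $t_1+1$, this vehicle is free from time $(t_1-1)B$ to time $(t_1+2)B$. Its round trip takes at most $2B+2$. It makes the trip at the start of this interval for an errand in row $t_1$, and at the end for an errand in row $t_1+1$. In either case it arrives within time 1 of the center of the window.
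\end{proof}

For the converse, consider runs at speed $1+\eta_0$ and $C$-expanded windows. A request in row $t$ can be serviced only within time $Z+2ZC\le B/20$ of $tB$. In particular, requests in different rows are serviced in the order of their rows.

Replace the $i$th run by the function that gives the $i$th smallest vehicle location at each time. This preserves the speed bound and the set of occupied locations, so we may assume that $f_1\le f_2\le\cdots$ at all times. We then have the following \emph{ordering rule}.
\begin{quote}
Let two sites have positions $p$ and $p'\ge p+2$, and rows that differ by at most 1. If run $i$ services a request of the first and run $i'$ services a request of the second, then $i<i'$.
\end{quote}
Otherwise $f_i\ge f_{i'}$, and run $i$ would cover a distance of at least $2B-4$ in time at most $1.1B$.

We \emph{credit} each serviced request to one run and one time at which that run services it. Call a round \emph{clean} if all its requests are serviced.

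\begin{lemma}
\label{lemma:clean}
Suppose that there are $k_0$ runs. A clean round has at least $M-Z$ indices $j$, called \emph{regular}, each with a legal signing $\sigma_j$ for which the following holds. If lane $i$ has index $j$ in column $c$, then among the requests of posts and inner errands in this round, run $i$ is credited with exactly these: all requests of the posts of lane $i$, and, for each variable $(c,t)$, the inner errand in row $t$ at position $2i+\sigma_j(c,t)$.
\end{lemma}

\begin{proof}
For every lane and every row of the round, the lane has a post in the round at most one row away. Induction from the left with the ordering rule shows that a run servicing a request of a post of lane $i$ has number at least $i$. Induction from the right shows that its number is at most $i$. Thus only run $i$ services the posts of lane $i$. Comparing an errand at position $2i+1$ with posts of lanes $i-1$ and $i+2$, where these exist, shows that only run $i$ or run $i+1$ can service it.

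The $M-1$ inner errands of a variable $(c,t)$ are therefore credited to runs of column $c$, in strictly increasing order. Exactly one index $\theta(c,t)$ receives none of them. Smaller indices receive the errand to their right, and larger indices receive the errand to their left. Call $j$ regular if it differs from $\theta(c,t)$ for every variable. There are at most $Z$ variables, so at least $M-Z$ indices are regular. For a regular $j$, let $\sigma_j(c,t)=1$ if $j<\theta(c,t)$, and let $\sigma_j(c,t)=-1$ otherwise.

It remains to check a link $(c,t)\to(c+1,t')$. If its left errand is credited to the last run of column $c$, the ordering rule gives $\theta(c,t)=M$, and so $\sigma_j(c,t)=1$. Otherwise the left errand is credited to the run of the connector. The ordering rule then assigns the right errand to the first run of column $c+1$ and gives $\theta(c+1,t')=1$, and so $\sigma_j(c+1,t')=-1$. In both cases $\sigma_j$ satisfies the link.
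\end{proof}

On a costly board, the regular indices together lose $\Omega(M)$ time in each clean round, while idle vehicles recover only $O(BZ)$. The next proof makes this comparison in a way that tolerates missed requests and extra speed.

\begin{lemma}
\label{lemma:no}
Let the board be costly, and let $d$ be an integer with $0\le d\le k_0$. Then any $k_0-d$ runs at speed $1+\eta_0$ miss at least $(d+1)M/(8Z)$ requests of $I$, even with $C$-expanded windows.
\end{lemma}

\begin{proof}
Every lane has a post in one of the first two rows of each round. By the ordering rule, no run services such posts in two different lanes of the same round. For $d\ge1$, at least $dM$ requests are therefore missed, which is enough. Now let $d=0$, and suppose that at most $M/(8Z)$ requests are missed.

Call a request a \emph{mark} if it is an inner errand or the main request of a post outside the connectors. Each round has $Q(L/2)(2M-1)\ge Z(M-1)$ marks. Call a mark \emph{displaced} if it is an errand of a variable with nonzero weight. A \emph{leg} is the part of a run between two consecutive marks credited to it. A leg of duration $\tau$ has \emph{excess} $(1+\eta_0)\tau-B$. We bound the total excess $X$ of all legs from both sides.

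All services occur in a time interval of length at most $MLB$, and $k_0L\le Z(M+1)$. The number of legs is at least $MZ(M-1)-M/(8Z)-k_0$. Using $\eta_0(M+1)\le1$ and $k_0\le MZ$, we obtain
\begin{equation}
\label{eq:above}
X\le B\Big((1+\eta_0)MZ(M+1)-MZ(M-1)+{M\over8Z}+k_0\Big)\le5BZM={M^2\over2}.
\end{equation}

For a lower bound, first note that a leg with $\ell$ displaced ends has excess at least $-\ell$. If its ends have different positions, they are at least $B-\ell$ apart. If they have the same position, their rows differ by at least 2, and the leg lasts longer than $B$.

Next fix a clean round, a regular index $j$, and a column $c$. Consider the run of the lane with index $j$ in column $c$. Call its part from the first to the last post of that lane in the round a \emph{stretch}. By Lemma~\ref{lemma:clean}, the marks of the stretch alternate between posts and errands, one in each row, and they include the rows $2,\ldots,L-3$ of the round. The errand for $(c,t)$ is at distance $B+h(c,t)\sigma_j(c,t)$ from home. If $\sigma_j$ violates an alternating pair, the two errands of the pair are on the same side of home. Between them the run must reach the side request on the other side, which adds 4 to its travel. A stretch with $\lambda$ legs thus covers a distance of at least $\lambda B+2E_c(\sigma_j)$, and its legs have total excess at least $2E_c(\sigma_j)$. Since the board is costly, summing over $c$ gives at least 4 for each regular index.

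At most $M/(8Z)$ rounds are not clean, so at least $M/2$ are clean. The legs in stretches therefore have total excess at least $2M(M-Z)$.

A displaced mark inside a stretch has both its legs in that stretch. Each other displaced mark is an end of at most two legs. In a clean round there are at most $Z$ such marks for each variable, and so at most $Z^2$ in all. Any other round has at most $ZM$ of them. Hence
$$X\ge2M(M-Z)-2MZ^2-2\cdot{M\over8Z}\cdot ZM=M\Big({7\over4}M-2Z-2Z^2\Big)\ge M^2,$$
because $M\ge600Z^2$. This contradicts (\ref{eq:above}).
\end{proof}

To allow extra vehicles and to control the size of the instance, we place several copies of $I$ side by side.

\begin{theorem}
\label{theorem:main}
Fix $0<\beta<1/2$ and $\epsilon>0$. Given an integer $k$ and $n$ requests on a line with unit-time windows, let $\eta=n^{-\beta-\epsilon}$. It is NP-hard to distinguish the following cases.
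\begin{enumerate}
\item[(i)] There are $k$ runs at speed $1$ that service all $n$ requests in their original windows.
\item[(ii)] Every set of at most $(1+\eta)k$ runs at speed $1+\eta$ misses more than $\eta n$ requests, even with $n^\beta$-expanded windows.
\end{enumerate}
\end{theorem}

\begin{proof}
Raising $\beta$ and lowering $\epsilon$ by the same small amount only strengthens (ii), so assume that $\beta$ is rational. We reduce from Lemma~\ref{lemma:board}. Take $g$ copies of $I$, translated along the line with gaps of $2MLB$ between them, and let $k=gk_0$ and $n=gn_0$. The values of $C$ and $g$ are chosen below. If the board is balanced, Lemma~\ref{lemma:yes} gives (i).

Let the board be costly. Consider at most $(1+\eta_0)k\le k+g/2$ runs at speed $1+\eta_0$, with $C$-expanded windows. No run services requests in two copies. Let $k_0-d_\nu$ runs service requests in copy $\nu$, so that $\sum_\nu(d_\nu+1)\ge g/2$. Copy $\nu$ has at least $(d_\nu+1)M/(8Z)$ missed requests. This is Lemma~\ref{lemma:no} when $d_\nu\ge0$, and is trivial otherwise. Since $n_0\le8ZM^2$, the number of missed requests is at least
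$${gM\over16Z}\ge{n\over128Z^2M}>\eta_0n.$$

It remains to ensure that $n^\beta\le C$ and $\eta\le\eta_0$. We have $M=600Z^2C$, so $n_0=O(Z^5C^2)$ and $1/\eta_0=O(Z^4C)$. Let $C=Z^b$, where $b$ is a large integer constant for which $b/\beta$ is an integer. Since $1/\beta>2$, we have $n_0\le C^{1/\beta}$ when $b$ is large enough. Let $g=\lfloor C^{1/\beta}/n_0\rfloor$, so that $C^{1/\beta}/2\le n\le C^{1/\beta}$. Then $n^\beta\le C$, and
$$\eta\le2^{\beta+\epsilon}\,C^{-1-\epsilon/\beta}\le\eta_0$$
when $b$ is large enough. Thus (ii) holds. The constant $b$ depends only on $\beta$ and $\epsilon$, so the reduction takes polynomial time.
\end{proof}

With $m=\lfloor n^\beta/6\rfloor$, algorithm SWEEP uses an expansion of at most $n^\beta$. It loses an $O(n^{-\beta})$ fraction of $OPT_k$, or loses nothing at speed $1+O(n^{-\beta})$. By Theorem~\ref{theorem:main}, neither exponent can be improved for any $0<\beta<1/2$ unless $P=NP$.

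The reduction also applies to problems stated without expansion. The \emph{maximum flow time} of a set of runs is the least $F$ such that every request $a$ is visited during $[r_a,r_a+F]$.

\begin{corollary}
Let the requests lie on a line, and let $k$ be part of the input. Deciding whether $k$ vehicles can service all requests in unit-time windows is strongly NP-hard. For every fixed $\epsilon>0$, the smallest maximum flow time of $k$ vehicles is NP-hard to approximate within a factor of $n^{1/2-\epsilon}$, and also within a factor of $k^{1-\epsilon}$.
\end{corollary}

\begin{proof}
Before rescaling, all numbers in the reduction are polynomially bounded integers, which gives the first claim. The smallest maximum flow time is at most 1 in case (i) of Theorem~\ref{theorem:main} and exceeds $n^\beta$ in case (ii), which gives the second. For the third, use a single copy of $I$ with $C=Z^b$. Lemmas~\ref{lemma:yes} and~\ref{lemma:no} give a gap greater than $C$. Since $k_0=O(Z^3C)$, we have $C\ge k_0^{1-\epsilon}$ when $b$ is large enough.
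\end{proof}

Unless $P=NP$, the least expansion with which a polynomial-time algorithm can match $OPT_k$ exactly on a line thus lies between $n^{1/2-\epsilon}$ and $O(n)$. We leave this gap open.

\end{document}
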